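# SPECTRAL FORM FACTOR OF NARROW RANDOM BAND MATRICES IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a disordered metal of conductance $g$, the kink of the spectral form factor at the Heisenberg time should be rounded over a range $1/g$. Andreev and Altshuler predicted that this cross-over is governed by the spectral determinant of the diffusion operator. We prove their formula in the bulk of the spectrum of the complex Gaussian block band matrix on a two-dimensional torus. The band width $W$ and the number of blocks per side need only exceed an arbitrarily small power of the matrix size $N$. The two-level function, tested against smooth functions on the scale of the level spacing, is obtained with an error $N^{-c}g^{-2}$ at all separations up to $gN^c$ spacings. We also find the first correction, of order $W^{-4}$, to every local $k$-level function. The proof treats the band matrix as the external source of a small Gaussian unitary matrix, which is then removed by extrapolation. It also shows, for the same model in every dimension $d\ge2$, that with overwhelming probability all bulk eigenvectors are equidistributed over the blocks, with relative error $N^{o(1)}W^{-d/2}$.

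## 1. Introduction

The levels of a disordered metal follow random matrix theory only within the Thouless energy, a window which contains about $g$ levels.

The deviations have been computed in the physics literature. Altshuler and Shklovskii [2] found the smooth part of the two-level function. Kravtsov and Mirlin [3] found the correction of order $g^{-2}$ at a distance of a few spacings. Andreev and Altshuler [4] obtained the oscillating part from a second saddle point of the supersymmetric sigma model. This part is invisible in perturbation theory, and it determines the form factor near the Heisenberg time. It motivated Brézin and Hikami [1] to study the same cross-over in the Gaussian unitary ensemble (GUE), by contour integrals for a matrix in an external source. The GUE, however, has no diffusion modes.

Band matrices do have them. Erdős and Knowles [5] proved the Altshuler–Shklovskii formulas for smoothed densities above the Thouless energy. Delocalization is known in one dimension for $W\ge N^{1/2+\epsilon}$ [6,7], and in higher dimensions for $W\ge N^{\epsilon}$ [8,9]; see [10] for still narrower bands in two dimensions. The sine kernel is obtained as a limit in [6,7,8], without the precision $g^{-2}$ needed to see the effects of [3,4].

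In this article we reach that precision in two dimensions, where $g\asymp W^2$, for bands as narrow as $W=N^\epsilon$. We add to the band matrix a small GUE matrix. The kernel of [1] then expresses the correlations through one random phase, and the Gaussian fluctuations of this phase produce the spectral determinant. That the oscillating term should be the characteristic function of a smoothed counting function is a heuristic idea of Bogomolny and Keating [11].

The added matrix has to be removed with an error much smaller than $g^{-2}$. Xu, Yang, Yau and Yin [12] used equidistribution of eigenvectors to bound the first derivative with respect to its variance. We bound all the derivatives and use Richardson extrapolation.

This requires equidistribution with overwhelming probability, and a law for two resolvents at different energies. In one dimension the former is due to Erdős and Riabov [7]. In two dimensions the estimate of [8] holds outside an event whose probability is only a small negative power of $N$. We prove both statements for all $d\ge2$, starting from the estimates of [8,9]. The method is the flow along characteristics [13,6], with traceless observables treated as in [14].

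## 2. Non-universal behavior of the correlations

Let $d\ge2$. We divide $N=(WL)^d$ sites into blocks of $n=W^d$ sites, labelled by $a\in(\mathbb Z/L\mathbb Z)^d$. Put $S_{ab}=1/(2d+1)$ if $a$ and $b$ are equal or nearest neighbours, and $S_{ab}=0$ otherwise. The Hermitian matrix $H$ has independent centred Gaussian entries, circular complex off the diagonal, with
$$\mathbb E|H_{ij}|^2=S_{ab}/n\qquad(i\in a,\ j\in b).$$
Throughout the paper $\epsilon_0,\kappa>0$ are fixed, $N$ is large, and
$$W\ge N^{\epsilon_0},\qquad L\ge N^{\epsilon_0},\qquad |E|\le2-\kappa. \tag{2.1}$$

Let $\rho(x)=\sqrt{4-x^2}/2\pi$, and let $m(z)=\int\rho(x)(x-z)^{-1}dx$. We unfold the eigenvalues with the exact mean counting function $\mathcal N(x)=\mathbb E\#\{\lambda_j\le x\}$, setting $\hat\lambda_j=\mathcal N(\lambda_j)-\mathcal N(E)$. The correlation functions of the $\hat\lambda_j$ are denoted by $R_k$, so that $R_1=1$ in the bulk.

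We say that $R_k=F+O(e)$ *locally* in a region if
$$\Big|\int\varphi\,(R_k-F)\Big|\le Ce\,\|\varphi\|_{C^r}$$
for every smooth $\varphi$ supported in a unit cube of that region. Here $C$ and $r$ are independent of $N$, $E$ and the cube.

For $d=2$ we define
$$g=\frac{8\pi^3}{5}\rho(E)^2W^2,\qquad D(s)=\prod_{p\in\mathbb Z^2\setminus0}\Big(1+\frac{s^2}{g^2|p|^4}\Big)^{-1}.$$
The numbers $g|p|^2$ are the eigenvalues of the diffusion operator in units of the level spacing.

**Theorem 1.** *Let $d=2$ and assume (2.1). There is $c=c(\epsilon_0,\kappa)>0$ such that, locally in $|s_1|,|s_2|\le gN^c$ and with $s=s_1-s_2$,*
$$R_2(s_1,s_2)=1+\frac1{2\pi^2}\,\mathrm{Re}\sum_{p\in\mathbb Z^2}\frac1{(g|p|^2-is)^2}+\frac{\cos2\pi s}{2\pi^2s^2}\,D(s)+O(N^{-c}g^{-2}). \tag{2.2}$$

This is the formula of [4]. For $|s|\ll g$ it reduces to that of [3], which extends to any number of levels as follows.

**Theorem 2.** *Let $d\ge2$ and assume (2.1). Put $J=(2\pi^2g^2)^{-1}\sum_{p\in\mathbb Z^2\setminus0}|p|^{-4}$ if $d=2$, and $J=0$ if $d\ge3$. For each $k$ there is $c>0$ such that, locally in any fixed bounded region,*
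$$R_k=\Big(1+\frac J2\frac{\partial^2}{\partial a^2}\Big)\det\Big[\frac{\sin\pi a(s_i-s_j)}{\pi(s_i-s_j)}\Big]_{i,j\le k}\bigg|_{a=1}+O(N^{-c}W^{-2d}).$$

In two dimensions the rate of convergence to the sine process is therefore exactly $W^{-4}$, whatever the size of the sample within (2.1).

To define the form factor, fix a smooth real function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. With $c$ from Theorem 1, put $\ell=gN^{c/2}$ and
$$\mathcal S(\tau)=\frac1\ell\,\mathrm{Var}\sum_j\chi(\hat\lambda_j/\ell)\,e^{2\pi i\tau\hat\lambda_j}.$$
Let $\Xi=\sum_{p\in\mathbb Z^2\setminus 0}\Xi_p/(2\pi|p|^2)$, where the $\Xi_p$ are independent with density $\frac12e^{-|x|}$.

**Theorem 3.** *Let $d=2$ and assume (2.1). Uniformly for bounded $\tau\ge0$,*
$$\mathcal S(\tau)=\mathbb E\min\Big(\tau,\,1+\frac\Xi g\Big)+\tau\sum_{p\ne0}e^{-2\pi g|p|^2\tau}+O(N^{-c/2}g^{-1}),$$
*the second term being defined at $\tau=0$ by continuity.*

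**Theorem 4.** *Let $d\ge2$, $W,L\ge N^{\epsilon_0}$, and fix $\gamma,A>0$. With probability at least $1-N^{-A}$, every normalized eigenvector $u$ with eigenvalue in $[-2+\kappa,2-\kappa]$ satisfies, for every block $a$,*
$$\Big|L^d\sum_{i\in a}|u(i)|^2-1\Big|\le N^\gamma W^{-d/2}.$$

We now fix the notation. A quantity is *negligible* if it is $O(N^{-A})$ for all $A$. Bounds on random quantities are understood to hold outside an event of negligible probability, and $X\prec Y$ means $|X|\le N^\gamma Y$ for every $\gamma>0$. The resolvent expressions below have polynomial deterministic bounds and Lipschitz constants. Estimates on them therefore pass to expectations, and are uniform in the spectral parameters.

Write $\langle X\rangle=N^{-1}\mathrm{Tr}X$, and let $\|X\|_2$ be the Hilbert–Schmidt norm. Let $P_a$ be $L^d$ times the projection on block $a$, and let $A_a=P_a-1$. The symbol $\mathrm{Av}$ denotes the average $L^{-d}\sum_{a,b}S_{ab}$. For deterministic $X,Y$,
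$$\begin{aligned}\mathcal C(X,Y)&:=\mathbb E\,\mathrm{Tr}(HX)\mathrm{Tr}(HY)=\mathrm{Av}\langle P_aXP_bY\rangle=\langle XY\rangle+\mathrm{Av}\langle A_aXA_bY\rangle,\\ \mathbb E\,HXH&=\mathrm{Av}\langle XP_a\rangle P_b=\langle X\rangle+\mathrm{Av}\langle XA_a\rangle A_b.\end{aligned}\tag{2.3}$$
For a GUE matrix $V$ with $\mathbb E|V_{ij}|^2=1/N$, the terms containing $A_a$ are absent. Gradients are defined by $dF=\mathrm{Tr}(\nabla F\,dH)$.

We use three estimates from [8] (for $d=2$) and [9] (for $d\ge3$). Let $G=(H-z)^{-1}$, with $\mathrm{Re}\,z$ in a compact subset of $(-2,2)$ and $N^{-1+\gamma}\le\mathrm{Im}\,z\le1$. Put $\Psi=n^{-1}+(N\,\mathrm{Im}\,z)^{-1}$. Then
$$\langle GP_a\rangle-m\prec\Psi, \tag{2.4}$$
$$N^{-2}\mathrm{Tr}(GP_aG^*P_b)-n^{-1}\big(|m|^2(1-|m|^2S)^{-1}\big)_{ab}\prec\Psi^{6/5}, \tag{2.5}$$
$$N^{-k}\mathrm{Tr}(G_1P_{a_1}\cdots G_kP_{a_k})\prec\Psi^{k-1}\qquad(G_j\in\{G,G^*\},\ k\text{ fixed}). \tag{2.6}$$
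The first two are contained in Theorems 2.3 and 2.5 of [8] and Theorems 2.3 and 2.4 of [9]. The third is the bound on $G$-loops in Section 2 of each paper.

## 3. Resolvents at nearby energies

Let $\delta>0$ be a small constant, and put
$$\Lambda=N^\delta,\qquad T=\Lambda L^{-d},\qquad t_0=\Lambda^{-41}L^{-d},\qquad\psi=n^{-1/2}.$$
For $d=2$ the Thouless energy $L^{-2}$ lies between $t_0$ and $T$. With $V$ independent of $H$, let
$$H^t=\sqrt{1-t}\,H+\sqrt t\,V.$$
In this section and the next, $G$ is the resolvent of $H^t$. We define
$$f(z)=\langle G(z)\rangle-m(z),\quad f_a(z)=\langle G(z)A_a\rangle,\quad Y_{ab}(z,w)=N^{-2}\mathrm{Tr}\,G(z)A_aG(w)A_b,$$
$$Y^0(z,w)=n^{-1}\,\Pi\,\xi\,\big(1-(1-t)\xi S\big)^{-1},\qquad\xi=m(z)m(w).$$
Here $\Pi$ projects on the functions of $a$ with zero mean.

**Proposition 5.** *There is $\alpha\in(0,1/8]$, independent of $\delta$, such that the following holds for small $\delta$ and $0\le t=O(t_0)$. Let $z,w$ belong to*
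$$\{z:\ |\mathrm{Re}\,z-E|\le T,\ \ \Lambda^{10}/N\le|\mathrm{Im}\,z|\le T\}.$$
*Let $\eta$ be the smallest distance to the real axis among the arguments, and $q=1/(N\eta)$. Then*
$$|f|\le q^{1/2},\qquad|f_a|\le\psi q^{1/4},\qquad|Y_{ab}-Y^0_{ab}|\le\psi^2q^\alpha, \tag{3.1}$$
$$\big\||G(z)|^{1/2}A_a|G(w)|^{1/2}\big\|_2\prec N\psi. \tag{3.2}$$

The proof is given in Appendices A and B.

Theorem 4 follows at once. If $Hu=\lambda u$, take $t=0$ and $z=w=\lambda+i\Lambda^{10}/N$ in (3.2). This gives $u^*A_au\prec\Lambda^{10}\psi$. We cover the bulk by intervals of length $T$, and $\delta$ is arbitrarily small.

## 4. Removal of the unitary invariant part

We call $\phi$ *microscopic* if it is supported in an interval of length $O(1/N)$ inside $[E-T/2,E+T/2]$ and $\phi^{(r)}=O(N^r)$ for every $r$.

Given an integer $k_0$, choose weights $c_1,\dots,c_{k_0+2}$ with
$$\sum_jc_j\,j^r=\delta_{r,0}\qquad(-2\le r<k_0). \tag{4.1}$$
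This is a Vandermonde system, so the weights exist and do not depend on $N$.

**Lemma 6.** *Let $F(H)$ be a product of a fixed number of traces $\mathrm{Tr}\,\phi(H)$ of microscopic functions. If $k_0$ is large enough, then*
$$\mathbb EF(H)=\sum_jc_j\,\mathbb EF(H^{jt_0})+O(N^{-10}).$$

*Proof.* We use the Helffer–Sjöstrand formula $\mathrm{Tr}\,\phi(H^t)=\pi^{-1}\int\bar\partial\tilde\phi\,\mathrm{Tr}\,G\,d^2z$. The extension $\tilde\phi$ is supported in $|\mathrm{Im}\,z|\le1/N$ and satisfies $|\bar\partial\tilde\phi|\le CN|N\,\mathrm{Im}\,z|^r$. For large $r$, the region $|\mathrm{Im}\,z|<1/(N\Lambda)$ contributes less than any prescribed power of $1/N$. It therefore suffices to treat a product $F$ of factors $\mathrm{Tr}\,G(z)$ with $1/(N\Lambda)\le|\mathrm{Im}\,z|\le1/N$.

For such arguments we claim that
$$\mathrm{Tr}\,G(z_1)B_1\cdots G(z_k)B_k\prec(\Lambda^{20}N)^k\psi^j, \tag{4.2}$$
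if $j$ of the $B_i$ are matrices $A_a$ and the others are the identity.

Let $z'$ be obtained by moving $z$ vertically to the distance $\Lambda^{10}/N$ from the axis. Then $|G(z)|\le\Lambda^{11}|G(z')|$, and $\|G(z')\|_2\le CN\Lambda^{-5}$ by (3.1). For $k\ge2$ the trace is at most $\prod_i\||G(z_i)|^{1/2}B_i|G(z_{i+1})|^{1/2}\|_2$, so (3.2) gives (4.2). For $k=1$ we write $G(z)=G(z')+(z-z')G(z)G(z')$ and use (3.1) for the first term. The second is bounded as for $k=2$, with a total factor at most $\Lambda^{16}$.

The covariance of $H^t$ is (2.3) with the $A$-terms multiplied by $1-t$. Hence $d/dt$ acts on an expectation by taking two derivatives in the matrix and contracting them with these terms. It turns a product of traces (4.2) into a bounded number of averages of such products. Each has two more resolvents, two more matrices $A$, and a factor $1/N$. The new matrices $A$ stand between resolvents, so the form (4.2) is preserved.

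Each derivative thus costs $\Lambda^{40}N\psi^2=1/(\Lambda t_0)$, and
$$t_0^{k_0}\,\partial_t^{k_0}\mathbb EF(H^t)\prec N^C\Lambda^{-k_0},$$
with $C$ independent of $k_0$. Taylor's formula and (4.1) finish the proof. ∎

The error involves only finitely many derivatives of the test functions. Sums over distinct eigenvalues of a product of test functions are polynomials in linear statistics. A general smooth test function in a box is reduced to products by its Fourier series. Lemma 6 therefore applies locally to all correlation functions.

## 5. The band matrix as an external source

In Sections 5–7, $t$ is one of the values $jt_0$, and
$$q=\frac1{Nt},\qquad\eta=\pi\rho(E)\,t.$$
We write $X\lesssim Y$ for $|X|\le\Lambda^CY$, and $\varepsilon$ for any quantity $\Lambda^C(n^{-\alpha}+L^{-1})$. The exponents $C$ do not depend on $\delta$. Thus $T\lesssim t$ and $T+\sqrt q=O(\varepsilon)$. At the end we take $\delta$ so small that every $\varepsilon$ is at most $\Lambda^{-1}$.

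Given the source $B=\sqrt{1-t}\,H$, the eigenvalues of $H^t$ form a determinantal process [1,15] with kernel
$$K(x,y)=\frac Nt\int\frac{dz}{2\pi i}\oint\frac{dw}{2\pi i}\,\frac{e^{F_x(z)-F_y(w)}}{z-w},\qquad F_x(z)=\frac{N(z-x)^2}{2t}+\mathrm{Tr}\log(z-B). \tag{5.1}$$
The $w$-contour encircles the spectrum of $B$, and $z$ runs up a vertical line disjoint from it. With $m_B(z)=\langle(B-z)^{-1}\rangle$ and $Q(z)=z-tm_B(z)$, we have $F_x'=(N/t)(Q-x)$.

Write $H=H'+\nu$ with $\nu=\langle H\rangle$. The Gaussian variable $\nu$ is independent of $H'$, and its standard deviation is $\sigma_0\asymp L^{d/2}/N$. By (2.4) we may restrict all expectations to the product of two events. The first is $|\nu|\le\Lambda\sigma_0$. The second is an event for $H'$ on which, for all such $\nu$,
$$m_B(z)-m(z)=O(\varepsilon)\qquad(|\mathrm{Re}\,z-E|\le\kappa/2,\ \ c't\le|\mathrm{Im}\,z|\le1).$$
Here $c'$ is a small constant. Cauchy's inequality, with the trivial bound far from the axis, gives
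$$Q'(z)=1+O(\varepsilon)\qquad(|\mathrm{Re}\,z-E|\le\kappa/4,\ \ |\mathrm{Im}\,z|\ge2c't). \tag{5.2}$$

Let $x$ be in the strip $|\mathrm{Re}\,x-E|\le\kappa/8$, $|\mathrm{Im}\,x|\le c't$. By contraction, $Q(\zeta)=x$ has solutions $\zeta_\pm(x)=x+tm(\mathrm{Re}\,x\pm i0)+O(\varepsilon t)$, holomorphic in $x$. We define $h$ and $\theta$, real on the real axis, by
$$F_x(\zeta_\pm(x))=h(x)\mp i\theta(x).$$
The derivative of the left side is $-Nm_B(\zeta_\pm)$. Hence $\theta'(x)=\pi N\rho(x)+O(\varepsilon N)$.

**Lemma 7.** *Let $x,y\in[E-T/2,E+T/2]$ and $\omega=x-y$. Up to a negligible error,*
$$e^{h(y)-h(x)}K(x,y)=\frac{\sin(\theta(x)-\theta(y))}{\pi\omega}+\sum_{\sigma=\pm}k^0_\sigma\,e^{-i\sigma(\theta(x)-\theta(y))}+\sum_{\sigma=\pm}k^1_\sigma\,e^{-i\sigma(\theta(x)+\theta(y))}, \tag{5.3}$$
$$k^0_\sigma=O\Big(\varepsilon\,\frac{|\omega|+1/N}{t^2}\Big),\qquad k^1_\sigma=-\frac1{2\pi(2\eta-i\sigma\omega)}+O\Big(\frac\varepsilon t\Big).$$
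*The coefficients are holomorphic and polynomially bounded for $x,y$ in the strip with $|\omega|\le2T$.*

*Proof.* As in [15], we remove the pole by integrating $\partial_z+\partial_w$ of the integrand of (5.1). This gives
$$\omega K(x,y)=\frac Nt\int\frac{dz}{2\pi i}\oint\frac{dw}{2\pi i}\,e^{F_x(z)-F_y(w)}\,\frac{Q(z)-Q(w)}{z-w}. \tag{5.4}$$
The integrand is now entire in $z$. We keep $x$ real and allow $|\mathrm{Im}\,y|\le1/N$. We move $z$ to the vertical line through $\zeta_\pm(x)$, and $w$ to the two horizontal lines through $\zeta_\pm(y)$.

In the region (5.2), the exponent decreases from each saddle $\zeta$ by $(1+o(1))N|z-\zeta|^2/2t$, and likewise in $w$. Two portions of the contours lie outside this region.

- On the distant part of a horizontal line, at distance $r\ge\kappa/9$ from the saddle, $\mathrm{Re}\,F_y$ has increased by at least $Nr^2/4t-N\log(1+Cr/t)\ge Nr^2/5t$.
- Let $v_0=\mathrm{Im}\,\zeta_+(x)$. For $|\mathrm{Im}\,z|\le v_0/4$, each factor of $\det(z-B)$ is bounded in modulus by its value at height $v_0/4$. The Gaussian factor gains at most $Nv_0^2/32t$ in the exponent, against a loss of $(9+o(1))Nv_0^2/32t$ already incurred. The poles of $Q(z)$ only remove one factor of the determinant.

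Up to negligible terms we may thus keep only the segments $z=\zeta_\sigma(x)+iv$, $w=\zeta_{\sigma'}(y)+u$, with $|u|,|v|\le c't$. Then
$$\omega K=\sum_{\sigma,\sigma'}\frac{i\sigma'}{2\pi}\,e^{F_x(\zeta_\sigma(x))-F_y(\zeta_{\sigma'}(y))}\,I_{\sigma\sigma'},\qquad I_{\sigma\sigma'}=\frac N{2\pi t}\iint e^{\Phi}\,\frac{Q(z)-Q(w)}{z-w}\,du\,dv,$$
where $\Phi$ is the exponent minus its value at the saddles. The functions $I_{\sigma\sigma'}(x,y)$ are holomorphic in the strip.

For $\sigma'=-\sigma$ we undo the integration by parts, with negligible boundary terms. The amplitude becomes $\omega/(z-w)$. Laplace's method then gives the value $\omega[(\omega+2i\sigma\eta)^{-1}+O(\varepsilon/t)]$, which defines $k^1_\sigma$.

For $\sigma'=\sigma$ we rescale $u,v$ by $\sqrt{t/N}$. By (5.2), $Q''=O(\varepsilon/t)$ and $Q'''=O(\varepsilon/t^2)$. The corrections of order $\varepsilon\sqrt q$ are odd and integrate to zero, so
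$$I_{\sigma\sigma}=\frac{\omega\sqrt{\zeta_\sigma'(x)\zeta_\sigma'(y)}}{\zeta_\sigma(x)-\zeta_\sigma(y)}+O(\varepsilon q).$$
The first term is $1+O(\varepsilon)$, is symmetric, and equals $1$ at $x=y$. By Cauchy's inequality it is $1+O(\varepsilon\omega^2/t^2)$.

At $x=y$, the integrand of $2\pi I_{\sigma\sigma}$ equals $-(\partial_u-i\partial_v)[e^\Phi/(u-iv)]$ away from the origin. Since $(\partial_u-i\partial_v)(u-iv)^{-1}$ is $2\pi$ times the Dirac mass, $I_{\sigma\sigma}(x,x)-1$ is negligible. We set
$$k^0_\sigma=\frac{i\sigma}{2\pi\omega}\big(I_{\sigma\sigma}(x,y)-I_{\sigma\sigma}(x,x)\big).$$
Cauchy's inequality for the remainder $O(\varepsilon q)$ gives the stated bound on $k^0_\sigma$.

This proves (5.3) for $|\omega|\ge1/N$. The maximum principle in $y$ extends it to $|\omega|<1/N$. ∎

We assign the charge $\sigma$ to the term $k^1_\sigma$ of (5.3), and charge zero to the others. The charges add in a product. Then:

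*In the expansion of $\mathbb E\det K(x_i,x_j)$, all terms of non-zero total charge are negligible.*

Indeed, a change of $\nu$ only translates all the $x_i$ together. We move the integration over $\nu$ to $\mathrm{Im}\,\nu=\pm\Lambda/N$. The Gaussian weight changes by a bounded factor, since $N\sigma_0\gg\Lambda$, and it is negligible at the ends $\pm\Lambda\sigma_0$. The differences $\theta(x_i)-\theta(x_j)$ acquire imaginary parts $O(\varepsilon\Lambda)=O(1)$. For the proper sign, the charged factors supply $e^{-c\Lambda}$.

Put $\rho^t(x)=\mathbb E\theta'(x)/\pi$. Keeping the neutral terms, we find that the density of states of $H^t$ is
$$\rho^t(x)+O(\varepsilon Nq^2), \tag{5.5}$$
and that its two-level function is
$$\begin{aligned}\rho^t_2(x,y)={}&\frac{\mathbb E\,\theta'(x)\theta'(y)}{\pi^2}-\frac1{2\pi^2}\mathrm{Re}\frac1{(2\eta-i\omega)^2}-\frac1{2\pi^2\omega^2}\\&+\frac1{2\pi^2}\Big(\frac1{\omega^2}+\frac1{4\eta^2}\Big)\mathbb E\cos2\big(\theta(x)-\theta(y)\big)+O(\varepsilon t^{-2}).\end{aligned}\tag{5.6}$$
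The term $1/4\eta^2$ comes from the two $k^1$ in $K(x,x)K(y,y)$. The second term comes from those in $K(x,y)K(y,x)$. Both formulas hold up to a measure of negligible mass, due to the excluded event.

## 6. Fluctuations of the phase

For $d=2$ put $\gamma_p=g|p|^2/(N\rho(E))$ and
$$C(\omega)=\frac12\,\mathrm{Re}\sum_{p\in\mathbb Z^2}\frac1{(\gamma_p+2\eta-i\omega)^2}.$$
For $d\ge3$ we keep only the term $p=0$.

**Lemma 8.** *In the strip, $\rho^t-N\rho\lesssim Nq^2$. For $x,y\in[E-T/2,E+T/2]$, with $s^t=\int_y^x\rho^t$,*
$$\mathrm{Cov}(\theta'(x),\theta'(y))=C(\omega)+O(\varepsilon t^{-2}), \tag{6.1}$$
$$\mathbb E\,e^{2i(\theta(x)-\theta(y))}=e^{2\pi is^t}\prod_p\Big(1+\frac{\omega^2}{(\gamma_p+2\eta)^2}\Big)^{-1}+O(\varepsilon\omega^2t^{-2}). \tag{6.2}$$

*Proof.* Here $G$ is the resolvent of $H$, and $X(z)=\mathrm{Tr}\,G(z)-Nm(z)$. Let $m(x)$ be the analytic continuation from above, and put $z_x=(x+tm(x))/\sqrt{1-t}$. Then $m(z_x)=\sqrt{1-t}\,m(x)$.

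By (2.4), $\zeta_+(x)-\sqrt{1-t}\,z_x\lesssim tq$. Evaluating $F_x$ at $\sqrt{1-t}\,z_x$ instead of the saddle makes an error $\lesssim(N/t)(tq)^2=q$ throughout the strip. The derivative of $F_x(\sqrt{1-t}\,z_x)$ is exactly $-Nm(x)-z_x'X(z_x)$. Therefore
$$\theta'(x)-\pi N\rho(x)-U(x)\lesssim q/t,\qquad U(x)=\mathrm{Im}\big(z_x'X(z_x)\big)\lesssim1/t. \tag{6.3}$$

We integrate by parts in the identity $G=m-m(H+m)G$, using (2.3). For a smooth function $F(H)$ this gives
$$\mathbb E[XF]=\frac m{1-m^2}\,\mathbb E\Big[-\mathcal C(G,\nabla F)+NF\,\mathrm{Av}(\langle GP_a\rangle-m)(\langle GP_b\rangle-m)\Big]. \tag{6.4}$$
At heights of order $t$, the last term is $\lesssim Nq^2|F|=(q/t)|F|$. The choice $F=1$ proves the first assertion.

Let $z,w$ be within $c't$ of $z_x,z_y$ or their conjugates, and let $\xi=m(z)m(w)$. The term $\langle G(z)G(w)\rangle$ of $\mathcal C$ is a divided difference of $\langle G\rangle$, so (2.4) gives it the value $\xi/(1-\xi)+O(\varepsilon/t)$. The other term is $n\sum S_{ab}Y_{ab}$, to which we apply Proposition 5 for $H^0=H$. We obtain
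$$\mathcal C(G(z),G(w))=\sum_k\frac{\xi\hat S_k}{1-\xi\hat S_k}+O(\varepsilon/t),\qquad\hat S_k=\frac{1+2\sum_j\cos k_j}{2d+1},$$
where $k=2\pi p/L$ runs over $(-\pi,\pi]^d$. Now $\nabla X(w)=-\partial_wG(w)$ and $m'=m^2/(1-m^2)$. Cauchy's inequality gives
$$-\frac{m(z)}{1-m(z)^2}\,\mathcal C(G(z),\nabla X(w))=m'(z)m'(w)\sum_k\frac{\hat S_k}{(1-\xi\hat S_k)^2}+O(\varepsilon t^{-2}). \tag{6.5}$$

For $(z,w)=(z_x,z_y)$ the denominators are bounded below, and the sum is $O(L^d)=O(\varepsilon t^{-2})$.

For $(z,w)=(z_x,\bar z_y)$ we have, with $\rho=\rho(E)$ and relative errors $O(T)$,
$$m'(z)m'(w)\simeq(2\pi\rho)^{-2},\qquad2\pi\rho(1-\xi)\simeq2\eta-i\omega.$$
If $d=2$, it follows that $2\pi\rho(1-\xi\hat S_k)=(\gamma_p+2\eta-i\omega)(1+O(|k|^2+T))$. The resulting errors, and the missing terms with $|p|\ge L/2$, add up to $\lesssim L^2=O(\varepsilon t^{-2})$. If $d\ge3$, the modes $k\ne0$ contribute at most $C\sum|k|^{-4}\prec L^4+L^d$, which is again $O(\varepsilon t^{-2})$.

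We take imaginary parts in (6.4) and (6.5), and use $z_x'=1+O(t)$. The choice $F=U(y)$, with (6.3), gives (6.1).

Next let $\Delta=\int_y^x(U-\mathbb EU)$ and $F=e^{i\lambda\Delta}-1\lesssim|\omega|/t$, for $0\le\lambda\le2$. Integrating (6.4) over the energy between $y$ and $x$, we find
$$\frac d{d\lambda}\mathbb Ee^{i\lambda\Delta}=-\lambda\,\mathcal V\,\mathbb Ee^{i\lambda\Delta}+O(\varepsilon\omega^2t^{-2}),$$
$$\mathcal V=\int_y^x\!\!\int_y^xC(r-r')\,dr\,dr'=\frac12\sum_p\log\Big(1+\frac{\omega^2}{(\gamma_p+2\eta)^2}\Big).$$
Hence $\mathbb Ee^{2i\Delta}=e^{-2\mathcal V}+O(\varepsilon\omega^2t^{-2})$.

Finally, $\theta(x)-\theta(y)=\pi s^t+\Delta+\Delta_1$, where $\mathbb E\Delta_1=0$ and $\Delta_1\lesssim q|\omega|/t$. Including $\Delta_1$ changes the expectation by $O(\mathbb E|\Delta\Delta_1|+\mathbb E\Delta_1^2)$, which is within the error of (6.2). ∎

## 7. Oscillatory behavior of the correlation functions

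We first identify the unfolding. Let $\rho_N=\mathcal N'$ and $\rho_*=\sum_jc_j\rho^{jt_0}$.

Because of the variable $\nu$, $\rho_N$ is the convolution of a measure of mass $N$ with a Gaussian of width $\sigma_0$. Its $r$-th derivative is therefore $O(N\sigma_0^{-r-1})$, while that of $\rho_*$ is $O(Nt_0^{-r})$. Both $N\sigma_0$ and $Nt_0$ exceed a positive power of $N$. The values of the two functions can thus be recovered, to any prescribed power of $1/N$, by testing on the scale $1/N$ against a fixed function with enough vanishing moments. Lemma 6 and (5.5) then give
$$\rho_N(x)=\rho_*(x)\big(1+O(\varepsilon q^2)\big)\qquad(|x-E|\le T/3). \tag{7.1}$$
Interpolation with the high derivatives shows that $\rho_N^{(r)}=O(N^{r+1})$. Test functions of unit scale in the unfolded variable are therefore microscopic.

Let $s=\mathcal N(x)-\mathcal N(y)$. By Lemma 8 and (7.1),
$$s^t-s\lesssim q^2|s|,\qquad\sum_jc_j(s^{jt_0}-s)=O(\varepsilon q^2|s|). \tag{7.2}$$
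Cauchy's inequality gives $(\rho_*-N\rho)^{(r)}\lesssim Nq^2t^{-r}$. Expanding about the midpoint of $x$ and $y$, we also get
$$\frac{s^2}{\omega^2\rho_N(x)\rho_N(y)}=1+O\big(\varepsilon q^2(1+s^2)\big). \tag{7.3}$$

*Proof of Theorem 1.* We insert Lemma 8 into (5.6). The term $p=0$ of $C$ cancels the second term of (5.6). The factor $p=0$ of (6.2) turns $\omega^{-2}+(2\eta)^{-2}$ into $\omega^{-2}$.

In the remaining modes we replace $\gamma_p+2\eta$ by $\gamma_p$, at a cost $O(t\sum_{p\ne0}\gamma_p^{-3})=O(\Lambda^{-41}L^4)$. Thus
$$\rho_2^t=\rho^t(x)\rho^t(y)+\frac1{2\pi^2}\mathrm{Re}\sum_{p\ne0}\frac1{(\gamma_p-i\omega)^2}+\frac{D(N\rho(E)\omega)\cos2\pi s^t-1}{2\pi^2\omega^2}+O(\Lambda^{-1}L^4).$$

We now take the combination of Lemma 6. By (7.2),
$$\cos2\pi s^t=\cos2\pi s-2\pi(s^t-s)\sin2\pi s+O(\varepsilon q^2s^2),$$
and the middle term combines to $O(\varepsilon q^2s^2)$ as well. After division by $\omega^2$ these errors are $O(\varepsilon L^4)$. In the same way $\rho^t(x)\rho^t(y)$ combines to $\rho_N(x)\rho_N(y)+O(\varepsilon L^4)$.

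It remains to divide by $\rho_N(x)\rho_N(y)$. We write the oscillating term as
$$-\frac{\sin^2\pi s}{\pi^2\omega^2}+\frac{(D-1)\cos2\pi s}{2\pi^2\omega^2},$$
and use (7.3) in the first part. The function $(D-1)/\omega^2$ and the sum over $p\ne0$ are $O(L^4)$, and so are their images under $\omega\partial_\omega$. In these two functions it is enough to know that $s=N\rho(E)\omega(1+O(\varepsilon))$ and $\rho_N=N\rho(E)(1+O(\varepsilon))$.

Since $L^4/N^2\asymp g^{-2}$ and $NT\asymp\Lambda g$, we obtain (2.2) with $c=\delta/2$. ∎

*Proof of Theorem 2.* All the $x_i$ are now within $O(1/N)$ of $E$. We divide (5.3) by $\sqrt{\rho_N(x)\rho_N(y)}$ and expand the determinant. The terms $k^0$ become $O(\varepsilon q^2)$, and the terms $k^1$ become $O(q)$.

Consider the neutral terms which contain $k^1$. Those with four or more such factors are $O(q^4)$. In those with exactly two, we may replace $k^1$ by $-1/4\pi\eta$ and $\theta(x_i)-\theta(x_j)$ by $\pi(s_i-s_j)$, with an error $O(\varepsilon q^2)$. The result is $t^{-2}$ times a function independent of $t$. It is removed by the condition $r=-2$ in (4.1).

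Let $\beta(x)=\theta'(x)/(\pi\rho_N(x))-1$, and let $\beta_{ij}$ be its average, in the unfolded variable, between $x_i$ and $x_j$. By (7.3), what remains is
$$\mathbb E\det\Big[\frac{\sin\pi(1+\beta_{ij})(s_i-s_j)}{\pi(s_i-s_j)}\Big]+O(\varepsilon q^2).$$
From (6.3), Cauchy's inequality and (7.1) we have $\beta\lesssim q$ and $\beta_{ij}-\beta(E)\lesssim q^2$.

We expand to second order. The linear terms combine to $O(\varepsilon q^2)$ by (7.1). The quadratic terms give $\frac12\mathbb E\beta(E)^2\,\partial_a^2$ applied to the determinant of Theorem 2, with an error $\lesssim q^3$. By (6.1),
$$\mathbb E\beta(E)^2=\frac{C(0)}{(\pi N\rho(E))^2}+O(\varepsilon q^2)=\frac1{8\pi^2(N\rho(E)\eta)^2}+J+O(\Lambda^{-1}n^{-2}).$$
The first term is again proportional to $t^{-2}$, and disappears in the combination. ∎

## 8. Cross-over of the form factor

We prove Theorem 3. Since $R_1=1$,
$$\mathcal S(\tau)=1+\frac1\ell\iint\chi(s_1/\ell)\chi(s_2/\ell)\,e^{2\pi i\tau(s_1-s_2)}(R_2-1)\,ds_1ds_2.$$
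We use a smooth partition of unity into $O(\ell^2)$ unit squares. The error of Theorem 1 contributes $O(\ell N^{-c}g^{-2})=O(N^{-c/2}/g)$.

The definition of $\Xi$ gives $D(s)=\mathbb E\cos(2\pi s\Xi/g)$. The main term of $R_2-1$ is therefore
$$-\frac{\sin^2\pi s}{\pi^2s^2}+\frac1{2\pi^2}\mathrm{Re}\sum_{p\ne0}\frac1{(g|p|^2-is)^2}-\cos(2\pi s)\,\mathbb E\frac{\sin^2(\pi s\Xi/g)}{\pi^2s^2}.$$
The Fourier transform of $\sin^2(\pi as)/\pi^2s^2$ is $(|a|-|\tau|)_+$. Hence the main term of $\mathcal S$ is the convolution of the probability density $\ell|\hat\chi(\ell\tau)|^2$ with
$$\min(|\tau|,1)+|\tau|\sum_{p\ne0}e^{-2\pi g|p|^2|\tau|}-\frac12\sum_\pm\mathbb E\Big(\frac{|\Xi|}g-|\tau\pm1|\Big)_+. \tag{8.1}$$

This function is Lipschitz uniformly in $g$. Near $\tau=0$ this follows from Poisson's formula $u\sum_pe^{-2\pi|p|^2u}=\frac12\sum_pe^{-\pi|p|^2/2u}$. The convolution thus changes it by $O(1/\ell)$.

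For $\tau\ge0$ the term with $|\tau+1|$ is at most $\mathbb E\Xi^2/g^2$. Since $\Xi$ is symmetric, the first term of (8.1) and the term with $|\tau-1|$ add up to $\mathbb E\min(\tau,1+\Xi/g)$. ∎

## 9. Discussion

We have derived the Andreev–Altshuler formula from the kernel of a matrix in an external source, the source being a two-dimensional band matrix. The zero mode of the diffusion operator rebuilds the sine kernel, and the other modes give the spectral determinant.

Theorems 2 and 3 have a common interpretation. In units of its mean, the density of levels in a Thouless window behaves as $1+\Xi/g$. Its variance $\mathbb E\Xi^2/g^2=J$ is the first correction to every local correlation function. Its whole distribution is visible in the rounding of the form factor at the Heisenberg time.

The results are restricted to the complex Gaussian block model, to the bulk, and to smooth test functions. For $d\ge3$ we obtain equidistribution and a rate of universality, but not the Andreev–Altshuler term. The extrapolation reaches only variances of order $L^{-d}$, which is the Thouless energy when $d=2$ and lies far below it when $d\ge3$.

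## Appendix A: Estimates at the scale $T$

**The propagator.** For $|\xi|\le1$ we have $|1-\xi\hat S_k|\ge1-|\hat S_k|\ge c|k|^2$. The entries of $\Pi(1-\xi S)^{-1}$ are therefore $O(\log L)$. Consequently $Y^0_{ab}\prec\psi^2$, and the absolute row sums of $nY^0$ are $\prec L^d$.

If $z,w$ lie in the same half-plane, $\xi$ stays away from $1$. With $s_0=S_{aa}$ we then have $|1-\xi s_0|\ge1-s_0+c$. A Neumann series in $S-s_0$ shows that the absolute row sums of $(1-\xi S)^{-1}$ are bounded.

**An operator bound.** Let $\tilde H=\sqrt v\,H+\sqrt{t'}\,V$, with $v=1-O(T)$ and $0\le t'=O(t_0)$. Put $M=|\tilde H-E-iT|^{-1}$. We claim that
$$\|P_a^{1/2}MP_a^{1/2}\|\prec L^d,\qquad\mathrm{Tr}\,MP_a\prec N. \tag{A.1}$$
By functional calculus,
$$M\le C\int_T^\infty\mathrm{Im}(\tilde H-E-iy)^{-1}\,\frac{dy}y. \tag{A.2}$$

First let $t'=0$; the factor $\sqrt v$ is a rescaling. For $T\le y\le1/2$, (2.6) with large $k$ gives $\|P_a^{1/2}\,\mathrm{Im}\,G\,P_a^{1/2}\|\prec N/n=L^d$, and (2.4) bounds the trace. For larger $y$ we use $\|G\|\le1/y$. This proves (A.1) for the corresponding matrix $M_0$.

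For $t'>0$ we use the bound for Gaussian matrix series [16]: a centred Hermitian Gaussian matrix $Z$ satisfies $\|Z\|\prec\|\mathbb EZ^2\|^{1/2}$. Conditionally on $H$, it gives
$$\sqrt{t'}\,\|M_0^{1/2}VM_0^{1/2}\|\prec\big(t'\langle M_0\rangle\|M_0\|\big)^{1/2}\prec\Lambda^{-21}.$$
For $y\ge T$, a Neumann series now yields $\mathrm{Im}(\tilde H-E-iy)^{-1}\le2|\sqrt vH-E-iy|^{-1}$. By (A.2), $M\le C(\log N)M_0+C$, and (A.1) follows.

**Two different energies.** Let $G$ be the resolvent of $H$. Let $z,w$ be within $O(T)$ of $E$, at distances of order $T$ from the real axis. Write $G=G(z)$, $\tilde G=G(w)$, and $Z_{ab}=N^{-2}\mathrm{Tr}\,GP_a\tilde GP_b$. We show that
$$Z_{ab}-n^{-1}\big(\xi(1-\xi S)^{-1}\big)_{ab}\prec\psi^2n^{-2\alpha}. \tag{A.3}$$

Each such resolvent has the form $M^{1/2}BM^{1/2}$ with $\|B\|\le C$. By (A.1) and Hölder's inequality, a trace of $k$ factors $G(z_j)P_{a_j}$, with any such arguments, is
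$$\prec NL^{d(k-1)}=N^k\psi^{2k-2}. \tag{A.4}$$

Suppose first that $z,w$ are in opposite half-planes. The left side of (A.3) is holomorphic. It is $\prec\psi^2$, by (A.4) and the Fourier representation. On $w=\bar z$ it is $\prec\psi^2n^{-1/5}$, by (2.5).

In the coordinates $z=x+iy$, $w=x-iy$, the set $w=\bar z$ consists of the real points $(x,y)$. The two-constants theorem in each variable gives a power gain in a complex ball. The three-circles theorem spreads this gain to compact subsets. After scaling by $T$, the domains needed in Appendix B depend only on $\kappa$. This proves (A.3) with some $\alpha\in(0,1/8]$ independent of $\delta$.

Now let $z,w$ be in the same half-plane, and put $\Delta=Z_{ab}-\xi\delta_{ab}/n-\xi(ZS)_{ab}$. We insert $G=m-m(H+m)G$ in $Z_{ab}$ and integrate by parts. By (2.4) and (A.4),
$$\mathbb E[\Delta F]=-m(z)N^{-2}\,\mathbb E\,\mathcal C(GP_a\tilde GP_b,\nabla F)+\mathbb E[eF],\qquad e\prec\psi^4.$$
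Moreover $\mathcal C(GP_a\tilde GP_b,X)=\sum_cS_{bc}\langle P_cGP_a\tilde GP_bX\rangle$. If $X$ is $\nabla\Delta$ or $\nabla\bar\Delta$, this is $N^{-3}$ times a bounded combination of traces (A.4) with $k=5$.

The choice $F=\Delta^{p-1}\bar\Delta^p$ therefore gives, up to negligible terms,
$$\mathbb E|\Delta|^{2p}\prec\psi^4\,\mathbb E|\Delta|^{2p-1}+\psi^8\,\mathbb E|\Delta|^{2p-2}.$$
Thus $\Delta\prec\psi^4$. The bounded row sums of $(1-\xi S)^{-1}$ give (A.3).

## Appendix B: Flow of the traceless observables

We prove Proposition 5. Put $u_0=1-T$ and $\mu=1-t/T$. Let $H_u$, for $u_0\le u\le1$, start from $\sqrt{u_0}\,H$ and have Brownian increments. Their covariance per unit time is (2.3) with the $A$-terms multiplied by $\mu$.

Then $H_u$ has the law of $\sqrt{v_u}H+\sqrt{u-v_u}\,V$, where $v_u=u_0+\mu(u-u_0)$. In particular $H_1$ has the law of $H^t$. The bounds (A.1) hold for $M=|H_u-E-iT|^{-1}$, simultaneously for all $u$ by continuity.

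Define $f,f_a,Y,Y^0$ for $H_u$, replacing $m$ by $m_u(z)=u^{-1/2}m(z/\sqrt u)$ and $1-t$ by $v_u$. The spectral parameters follow the characteristics $dz/du=-m_u(z)$, along which $m_u$ is constant.

For a small $c_0(\kappa)>0$, the domains
$$\mathcal D_u=\{|\mathrm{Re}\,z-E|\le r_u,\ \ \Lambda^{10}/N+c_0(1-u)\le|\mathrm{Im}\,z|\le r_u\},\qquad r_u=T+2(1-u),$$
are preserved by the backward flow. On them $q\ge c/(\Lambda n)$. Since $\eta$ decreases at a speed at least $c_0$, for $0<b<1$ we have
$$\int q^b\,\frac{du}\eta\le Cq^b,\qquad L^d\int q^b\,du\le C\Lambda n^{-b}. \tag{B.1}$$
On the right, $q$ is taken at the final time.

We stop the flow when one of the inequalities (3.1) first becomes an equality somewhere in $\mathcal D_u$. At time $u_0$ they are strict, by (2.4), (A.3) and $Y=\Pi Z\Pi$. We now show that they improve up to the stopping time.

**Consequences of (3.1).** For $z\in\mathcal D_u$,
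$$|G(z)|\le C\int_{|\mathrm{Im}\,z|}^{r_u}\mathrm{Im}\,G(\mathrm{Re}\,z+iy)\,\frac{dy}y+CM.$$
We insert this twice in $\mathrm{Tr}\,|G(z)|A_a|G(w)|A_a$. The terms with two imaginary parts are combinations of $N^2Y_{aa}$, and are $\prec N^2\psi^2$.

For the terms containing $M$, (A.1) gives the operator inequality
$$A_aMA_a\le2P_aMP_a+2M\prec L^d(P_a+1).$$
The trace of $P_a+1$ against $\mathrm{Im}\,G$ or $M$ is $\prec N$. Since $NL^d=N^2\psi^2$, this proves (3.2) up to the stopping time. From $|G(z)|\le C(T/\eta)M$ we also get
$$\big\||G(z)|^{1/2}A_a|G(z)|^{1/2}\big\|\prec\Lambda/\eta. \tag{B.2}$$

The identity $\|G\|_2^2=N|\mathrm{Im}\langle G\rangle|/\eta$ and (3.2) give $f''\prec\eta^{-2}$ and $f_a''\prec\psi q^{-1/2}\eta^{-2}$. We interpolate these bounds with (3.1), on a horizontal segment of length $\eta$ inside $\mathcal D_u$. This gives the first two of the estimates
$$f'\prec q^{1/4}/\eta,\qquad f_a'\prec\psi q^{-1/8}/\eta,\qquad\langle G(z)G(w)A_a\rangle\prec\psi q^{-1/8}/\eta. \tag{B.3}$$
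The third quantity is a divided difference of $f_a$. It is bounded through $f_a'$ within one half-plane, and through (3.1) for opposite half-planes.

**The equations.** Write $G=G(z)$ and $\tilde G=G(w)$. Let $\mathcal F=f(z)+\mu\,\mathrm{Av}\,f_a(z)A_b$, and define $\tilde{\mathcal F}$ likewise at $w$. Itô's formula gives $dG=-G\,dH\,G+G\mathcal FG\,du$. The drifts are therefore
$$\begin{aligned}f:\quad&f\,(m_u'+f')+\mu\,\mathrm{Av}\,f_af_b',\\ f_a:\quad&ff_a'+\mu n\sum_{b,c}f_bS_{bc}Y_{ca}(z,z),\\ Y_{ab}:\quad&\mu n(YSY)_{ab}+N^{-1}\langle G\tilde GA_a\rangle\langle G\tilde GA_b\rangle\\&+N^{-2}\mathrm{Tr}\big(G\mathcal FGA_a\tilde GA_b+GA_a\tilde G\tilde{\mathcal F}\tilde GA_b\big).\end{aligned}$$

Each martingale part is a sum of at most two terms $\int\mathrm{Tr}(GBG\,dH)$, with $G$ taken at $z$ or at $w$. By (2.3) and (B.2), the quadratic variation of such a term grows at a rate
$$\prec\frac{\Lambda^2}{N\eta^2}\,\big\||G|^{1/2}B|G|^{1/2}\big\|_2^2.$$
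The last norm is $\prec q^{1/2}$ for $f$, $\prec\psi$ for $f_a$, and $\prec\psi^2$ for $Y_{ab}$. By the Burkholder inequality and (B.1), the three stopped martingales are respectively
$$\prec\Lambda q,\qquad\prec\Lambda\psi q^{1/2},\qquad\prec\Lambda\psi^2q^{1/2}.$$
These bounds, and their versions with the deterministic weights used below, hold on a polynomially fine net of times and characteristics. They extend to all times and characteristics by continuity.

**Closing the estimates.** The initial values of $f$ and $f_a$ are $\prec\psi^2$. In the drift of $f_a$, the matrix $nY^0(z,z)$ has bounded row sums, and those of $n(Y-Y^0)$ are at most $L^dq^\alpha$. Integrating with (B.1) and (B.3), we find
$$f\prec\Lambda q+Tq^{1/2}+q^{3/4},\qquad f_a\prec\psi\big(\Lambda q^{1/2}+q^{3/8}+(T+\Lambda n^{-\alpha})q^{1/4}\big). \tag{B.4}$$

The matrix $Y^0$ solves $dY^0/du=\mu nY^0SY^0$. The drift of $\mathcal E=Y-Y^0$ therefore consists of the linear part $\mu n(Y^0S\mathcal E+\mathcal ESY^0)$ and a remainder. By (3.1), (3.2) and (B.3), the entries of the remainder are
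$$\prec\psi^2\big(q^{1/2}/\eta+L^dq^{1/4}+L^dq^{2\alpha}\big).$$

The linear part is solved exactly. From time $u$ to time $u_1$ it multiplies $\mathcal E$ on each side by $1+(v_{u_1}-v_u)\,nSY^0(u_1)$. This matrix is symmetric, and its absolute row sums are $\prec\Lambda$. Duhamel's formula, (A.3) and (B.1) give
$$\mathcal E_{ab}\prec\Lambda^3\psi^2\big(q^{1/2}+n^{-2\alpha}\big). \tag{B.5}$$

Recall that $c/(\Lambda n)\le q\le\Lambda^{-10}$ and $\alpha\le1/8$. If $\delta$ is small, (B.4) and (B.5) improve each inequality of (3.1) by a power of $N$. Outside an event of negligible probability, the flow therefore reaches $u=1$ without stopping. This proves (3.1) and (3.2). ∎
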